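# Smoothing Schedules for the Two-Step Newton Method on Strictly Feasible Monotone Weighted Linear Complementarity Problems: How the Order Four Splits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step smoothing Newton method of Liu, Liu and Zhang lowers its smoothing parameter by the preset rule $\xi\mapsto\gamma\xi^4$ and has order four at a nonsingular solution. We ask how fast $\xi$ can be lowered when solutions need be neither unique nor strictly complementary. We treat strictly feasible monotone weighted linear complementarity problems with arbitrary nonnegative weights, and runs that start near the smoothing path with small $\xi$. Suppose both Newton equations use the target $\gamma\xi^p$, with $p>1$ and $0<\gamma\le1$. Then the iterates stay near the analytic center of the solution set for every such problem if and only if $p<2$. With separate targets, the order four returns as a product: for each $q\in[1,2]$, an explicit schedule gives R-order at least $4/q$ for the residual and $q$ for the iterates. On one linear program, no nonincreasing schedule of prescribed powers of $\xi_0$ that keeps the iterates near the center gives a larger product. A restarted version converges globally with the same orders.

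**Keywords:** weighted complementarity problem; two-step Newton method; smoothing parameter; nonisolated solutions; order of convergence

**MSC:** 65K05; 90C33

## 1. Introduction

The weighted linear complementarity problem (WLCP) of Potra [1] asks for $(x,y,u)\in R^{2n}\times R^m$ with

$$x\ge0,\quad y\ge0,\quad xy=w,\quad Ax+By+Cu=d,\tag{1}$$

where $w\ge0$ and $xy$ is the componentwise product. It covers linear and convex quadratic programs, weighted centers and Fisher markets. Once some weights vanish, solutions may be nonisolated, and a strictly complementary one may not exist.

Smoothing Newton methods in the style of Qi, Sun and Zhou [2] make the smoothing parameter $\xi$ one of the unknowns. For weighted problems, two Newton equations with one Jacobian give order three [3,4]. Liu, Liu and Zhang [5] obtain order four with two Jacobians, assuming nonsingularity at the solution. Their method has an unusual feature: near a solution, both equations aim at the target $\gamma\xi^4$, which does not depend on the residual.

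Without nonsingularity, fast local convergence of smoothing methods is known for linear programs [6], and for monotone linear complementarity problems under strict complementarity [7]. Interior-point methods can drop both assumptions by using $\sqrt\mu$ as the path parameter, and then $s$ predictor solves with one matrix give order $(s+1)/2$ [8]. A recent semidefinite version of this idea is in [9]. Methods that change the subproblem, through proximal identification [10] or a linear program at each step [11], can also drop both assumptions.

This leaves a question about the equations of [5] themselves. *How fast can a preset schedule lower $\xi$, and how much of the order four survives, if nothing is assumed about the solutions?* We answer it for strictly feasible monotone WLCPs. Call a rule for the targets *stable* if runs that start close to the smoothing path, with small $\xi$, stay close to the analytic center of the solution set. Our results are as follows.

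- A common target $\gamma\xi^p$ for both equations ($p>1$, $0<\gamma\le1$) is stable for every such problem exactly when $p<2$. For $p\ge2$, including the exponent $4$ of [5], one iteration can turn an arbitrarily small residual into one larger than $1/2$ (Theorems 4 and 5).
- For every $q\in[1,2]$, an explicit stable schedule gives R-order at least $4/q$ for the residual and $q$ for the iterates, per pair of equations. A restarted version has these orders from any starting point (Theorem 3 and Corollary 1). In particular, the residual can have R-order four with neither nonsingularity nor strict complementarity.
- On one linear program, no stable nonincreasing schedule of prescribed powers of $\xi_0$ guarantees a product of orders above $4$, or an order above $2$ for the iterates. After $k$ equations, the residual can be guaranteed a number of correct digits proportional to $2^k/k^{1+\epsilon}$. No stable nonincreasing rule, even an adaptive one, guarantees $2^k/k$ uniformly (Theorem 6 and Corollary 2).

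The reason is that a step which cuts $\xi$ sharply can double the offset from the center along the solution set. A step which holds $\xi$ fixed squares that offset, but does not reduce $\xi$.

Several ingredients come from interior-point theory. Lemmas 2–4 extend to mixed weights estimates of the kind found in [12–14]. The centering effect of corrector steps on the optimal face appears in [15,16], and admissible exponents for the barrier parameter at nondegenerate solutions are studied in [17]. To our knowledge, the product law and the summability criterion behind it are new.

Section 2 studies the smoothing path, and Section 3 states the method. Sections 4 and 5 give the global and local analysis. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

Operations on vectors are componentwise, $e$ is the vector of ones, and norms are Euclidean. The system in (1) has $n+m$ linear equations. We assume the following throughout.

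**Assumption 1.** *The matrix $C$ has full column rank. If $A\Delta x+B\Delta y+C\Delta u=0$, then $\Delta x^T\Delta y\ge0$. The linear equations in (1) have a solution with $x,y>0$.*

Let $L$ be the affine space of all $v=(x,y)$ that satisfy the linear equations for some $u$, and let $L_0$ be its direction space. On $L$, the vector $u$ is an affine function of $v$. Every point $z=(\xi,v,u)$ below satisfies the linear equations. As in [5], put

$$r=\sqrt{x^2+y^2+2w+4\xi^2e},\qquad \varphi_w(\xi,v)=r-x-y,$$

$$F(z)=\big(\xi,\ \varphi_w(\xi,v),\ Ax+By+Cu-d\big).$$

The Newton equation with *target* $\xi^+>0$ is

$$F'(z)(z^+-z)=-F(z)+(\xi^+,0,0).\tag{2}$$

**Lemma 1.** *Let $\xi>0$, $\omega=w+2\xi^2e$, $\phi=\varphi_w(\xi,v)$, $a=y+\phi$ and $b=x+\phi$. Then $a,b>0$ and*

$$ab=\omega+\phi^2/2.\tag{3}$$

*Equation (2) has a unique solution. Its first component is $\xi^+$, and $v^+\in L$ is determined by*

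$$ax^++by^+=2w+4\xi\xi^+e.\tag{4}$$

*Moreover, $\varphi_w(\xi,\cdot)$ is an injective local diffeomorphism from $L$ into $R^n$.*

**Proof.** We have $a=r-x>0$ and $b=r-y>0$. Expanding $2ab-\phi^2$ gives (3). Multiplying the linearization of $\varphi_w$ by $r$ gives (4).

If $\Delta\in L_0$ and $a\Delta x+b\Delta y=0$, then $\Delta x_i\Delta y_i<0$ unless both factors vanish. Hence $\Delta=0$, and $F'(z)$ is nonsingular. By (3), the same sign argument applies to the difference of two points of $L$ with the same $\phi$. □

For each $\xi>0$ there is a unique positive $v(\xi)\in L$ with $x(\xi)y(\xi)=\omega$ [1]. This is the *smoothing path*. It is the zero of $\varphi_w(\xi,\cdot)$ on $L$, so it is smooth. If $\check v\in L$ is positive, monotonicity gives

$$\check y^Tx(\xi)+\check x^Ty(\xi)\le e^T\omega+\check x^T\check y.$$

Thus the path is bounded for $\xi\le1$, and the solution set $S\subset L$ is nonempty.

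For the difference of two solutions, each product $\Delta x_i\Delta y_i$ is nonpositive, so each is zero. Consequently, all solutions agree on $\mathcal P=\{i:w_i>0\}$, and for $i\notin\mathcal P$ one of $x_i,y_i$ vanishes on all of $S$. Exchanging $x_i$ and $y_i$ where needed, we assume that it is $y_i$. Let $\mathcal B$ contain those $i\notin\mathcal P$ for which $x_i>0$ somewhere on $S$, and let $\mathcal D$ contain the remaining indices.

Write $\Pi v$ for the vector of all coordinates of $v$ other than $x_{\mathcal B}$, and fix $\bar v\in S$ with $\bar x_{\mathcal B}>0$. Then

$$S=\{v\in L:\Pi v=\Pi\bar v,\ x_{\mathcal B}\ge0\}.$$

Let $V=\{\Delta x_{\mathcal B}:\Delta\in L_0,\ \Pi\Delta=0\}$. The form $\Delta x^T\Delta y$ is positive semidefinite on $L_0$ and vanishes when $\Pi\Delta=0$, so such directions lie in its kernel. Therefore

$$f^T\Delta y_{\mathcal B}=0\quad\text{and}\quad f^Ty_{\mathcal B}=0\qquad(f\in V,\ \Delta\in L_0,\ v\in L).\tag{5}$$

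By linear algebra, each $\Delta\in L_0$ admits an $f\in V$ with

$$\|\Delta x_{\mathcal B}-f\|=O(\|\Pi\Delta\|).\tag{6}$$

Unless stated otherwise, the constants in $O(\cdot)$ and $\asymp$ depend only on the problem. In the lemmas below, $\xi$ is sufficiently small.

**Lemma 2.** *On the path, $v_{\mathcal P}=\bar v_{\mathcal P}+O(\xi)$. For $i\in\mathcal B$ we have $x_i\asymp1$ and $y_i\asymp\xi^2$. For $i\in\mathcal D$ we have $x_i\asymp y_i\asymp\xi$.*

**Proof.** The product $(x_i-\bar x_i)(y_i-\bar y_i)$ equals $2\xi^2-\bar x_iy_i$ on $\mathcal B$ and $2\xi^2$ on $\mathcal D$. On $\mathcal P$, with $\nu_i=x_i/\bar x_i$, it is at most $2\xi^2-w_i(\nu_i-1)^2/\nu_i$. These products have a nonnegative sum. Together with boundedness of the path, this proves the claims for $\mathcal P$ and $\mathcal B$.

For $i\in\mathcal D$, the smaller of $x_i,y_i$ is at most $\sqrt2\xi$. Consider the polyhedron of nonnegative points of $L$ that agree with $\bar v$ on $\mathcal P$ and in which $y_{\mathcal B}$ and these smaller coordinates vanish. It contains $\bar v$ and lies in $S$. Only finitely many such polyhedra occur, so Hoffman's bound [18] gives $\operatorname{dist}(v(\xi),S)=O(\xi)$. Hence $v_{\mathcal D}=O(\xi)$, and $x_iy_i=2\xi^2$ gives the lower bounds. □

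**Lemma 3.** *Suppose that all ratios $a_i/y_i(\xi)$ and $b_i/x_i(\xi)$ lie in $[1/2,2]$. Let $\Delta\in L_0$ satisfy $a\Delta x+b\Delta y=\rho$, and put $|\rho|_\xi=\|\rho_{\mathcal P\cup\mathcal B}\|+\|\rho_{\mathcal D}\|/\xi$. Then*

$$\|\Pi\Delta\|=O(|\rho|_\xi),\qquad\|\Delta x_{\mathcal B}\|=O\big(|\rho|_\xi+\|\rho_{\mathcal B}\|/\xi^2\big).$$

**Proof.** On $\mathcal B$ we have $\Delta y=\rho/b-\xi^2E\Delta x$, where $E$ is diagonal with entries $\asymp1$. Choose $f$ as in (6). By (5),

$$f^TEf=\xi^{-2}f^T(\rho/b)_{\mathcal B}-f^TE(\Delta x_{\mathcal B}-f).$$

It follows that

$$\|\Delta x_{\mathcal B}\|=O\big(\|\rho_{\mathcal B}\|/\xi^2+\|\Pi\Delta\|\big),\qquad\|\Delta y_{\mathcal B}\|=O\big(\|\rho_{\mathcal B}\|+\xi^2\|\Pi\Delta\|\big).\tag{7}$$

For $i\in\mathcal P\cup\mathcal D$ we have $a_i/b_i\asymp1$ and

$$\frac{\rho_i^2}{a_ib_i}=\frac{a_i}{b_i}\Delta x_i^2+\frac{b_i}{a_i}\Delta y_i^2+2\Delta x_i\Delta y_i.$$

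By monotonicity and (5), the sum of $\Delta x_i\Delta y_i$ over these indices is at least $-(\Delta x_{\mathcal B}-f)^T\Delta y_{\mathcal B}$. Hence

$$\|\Pi\Delta\|^2=O\big(|\rho|_\xi^2+\|\Pi\Delta\|\,\|\Delta y_{\mathcal B}\|\big).$$

Insert (7) and absorb the term $\xi^2\|\Pi\Delta\|^2$. This gives the first bound, and (7) then gives the second. □

**Lemma 4.** *There is a fixed vector $g$ with $\Pi v'(\xi)=g+O(\xi)$. Moreover, $x'_{\mathcal B}=O(1)$ and $y'_{\mathcal B}=O(\xi)$, and for $i\in\mathcal D$ both $y_ix_i'$ and $x_iy_i'$ equal $2\xi+O(\xi^2)$. Finally, $v(\xi)=v^*+O(\xi)$, where the analytic center $v^*$ maximizes $\sum_{i\in\mathcal B}\log x_i$ over $S$.*

**Proof.** Along the path, $yx'+xy'=4\xi e$. Thus $\Delta=v-\xi v'-\bar v\in L_0$ satisfies

$$y\Delta x+x\Delta y=2w-y\bar x-x\bar y.$$

The right side is zero on $\mathcal D$ and $O(\xi^2)$ on $\mathcal B$. On $\mathcal P$ it equals $(x_i-\bar x_i)(y_i-\bar y_i)-2\xi^2=O(\xi^2)$. Lemma 3 gives

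$$\Pi v'=\Pi(v-\bar v)/\xi+O(\xi).\tag{8}$$

So $\Pi(v-\bar v)/\xi$ has a bounded derivative and equals $g+O(\xi)$ for some $g$. The claims about $\Pi v'$, $y'_{\mathcal B}$ and $\mathcal D$ now follow from (8) and Lemma 2.

By (5), $f^Tx_{\mathcal B}^{-1}=0$ for all $f\in V$. Differentiating gives $f^T(x'/x^2)_{\mathcal B}=0$. Choose $f=x'_{\mathcal B}+O(1)$ by (6). Then

$$\|(x'/x)_{\mathcal B}\|^2=(x'_{\mathcal B}-f)^T(x'/x^2)_{\mathcal B},$$

whence $x'_{\mathcal B}=O(1)$. The path therefore has a limit $v^*$, with error $O(\xi)$. The relations $f^T(x^*_{\mathcal B})^{-1}=0$ are the optimality conditions for the center. □

Let $z^*=(0,v^*,u^*)$. We measure closeness to the path by

$$\delta(z)=\|x_{\mathcal B}-x_{\mathcal B}(\xi)\|+\|\Pi(v-v(\xi))\|/\xi.$$

**Lemma 5.** *Let $\delta=\delta(z)$ be sufficiently small. Write the vectors of Lemma 1 as $a=y(\xi)(e+\alpha)$ and $b=x(\xi)(e+\beta)$. Then*

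$$\alpha_i,\beta_i=O(\delta\xi/\sqrt{\omega_i}),\qquad\omega_i(\alpha_i+\beta_i)=O(\delta^2\xi^2).$$

*Also $\|F(z)\|\le2\xi$, $\|z-z^*\|=O(\delta+\xi)$ and $\operatorname{dist}(v,S)=O(\xi)$.*

**Proof.** Each component of $\varphi_w$ is 2-Lipschitz in $x_i$ and in $y_i$, and vanishes on the path. For $i\in\mathcal B$, its derivative in $x_i$ is $O(\xi^2)$ as long as $y_i=y_i(\xi)$ and $x_i\asymp1$. Changing first $x_i$ and then $y_i$ shows that $\phi=O(\delta\xi)$.

This bounds $\|F(z)\|$ and, through $b=x+\phi$, also $\beta$. By (3),

$$(1+\alpha_i)(1+\beta_i)=1+\phi_i^2/(2\omega_i),$$

which bounds $\alpha_i$ and $\alpha_i+\beta_i$. The estimate for $z-z^*$ follows from Lemma 4. Finally, apply (6) to $v-v^*$. The resulting $f$ is small, so adding it to $x^*_{\mathcal B}$ gives a solution within $O(\xi)$ of $v$. □

## 3. Description of the Method

From now on, $k$ counts Newton equations: $z^{k+1}$ solves (2) at $z^k$ with target $\xi_{k+1}$. One two-step iteration raises $k$ by two. Accordingly, the *R-order* of a sequence $\varepsilon_k\to0$ is

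$$\liminf_{k\to\infty}\big(\log(1/\varepsilon_k)\big)^{2/k}.$$

A rule for the targets is *stable* for a problem if, for each $\varepsilon>0$, all iterates stay within $\varepsilon$ of $z^*$ whenever $\xi_0$ and $\delta(z^0)$ are small enough.

A *counting sequence* consists of integers $H_k$ with $H_0=0$ and $H_{k+1}-H_k\in\{0,1\}$. With $\epsilon_k=(k+2)^{-2}$, it defines the schedule

$$\xi_{k+1}=\begin{cases}\xi_k,&H_{k+1}=H_k+1\quad\text{(a hold)},\\ \xi_k^{\,2-\epsilon_k},&H_{k+1}=H_k\quad\text{(a cut)}.\end{cases}\tag{9}$$

Since $\prod_k(1-\epsilon_k/2)\ge1/2$, for $\xi_0<1$ we have

$$\log(1/\xi_k)\ge2^{k-H_k-1}\log(1/\xi_0).\tag{10}$$

We use two conditions on the counting sequence:

$$\Sigma:=\sum_{k\ge0}2^{-H_k}<\infty,\tag{11}$$

$$\theta:=\inf_{k\ge0}\epsilon_k2^{k-2H_k}>0.\tag{12}$$

**Algorithm 1** (A Cut-and-Hold Smoothing Newton Method)

**Input:** a counting sequence satisfying (11) and (12), and any $v\in L$.

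**Step 0.** Set $j=1$.

**Step 1.** Set $\xi_0=2^{-j}$. Starting from $v$, apply Newton's method on $L$, with Armijo backtracking on the residual norm, to $\varphi_w(\xi_0,\cdot)=0$. Stop when $\|\varphi_w(\xi_0,v)\|\le\xi_0^4$. Set $z^0=(\xi_0,v,u)$ and $k=0$.

**Step 2.** Choose $\xi_{k+1}$ by (9) and compute $z^{k+1}$ from (2).

**Step 3.** If $\|F(z^{k+1})\|\le2\xi_{k+1}$ and $\|z^{k+1}-z^k\|\le2^{-2^{H_k}}$, increase $k$ and go to Step 2. Otherwise discard this run, increase $j$ and go to Step 1.

**Remark 1.**

1. Step 2 uses the equations of [5] and changes only the targets. The sets $\mathcal B$ and $\mathcal D$ and the quantity $\delta$ occur only in the analysis.
2. Condition (11) requires enough holds. Condition (12) says that slightly fewer than half of the steps are holds.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined.*

**Proof of Theorem 1.** By Lemma 1, we need only show that Step 1 terminates. Let $v^i$, $\phi^i$ and $s_i\in(0,1]$ be its iterates, residuals and step lengths. Each component of $\varphi_w$ is convex, so $\phi^{i+1}\ge(1-s_i)\phi^i$. Hence $\phi^i\ge\Lambda_i\phi^0$ for some $\Lambda_i\in[0,1]$. Also $\|\phi^i\|\le\|\phi^0\|$.

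Take a positive $\check v\in L$ and put $\tilde v=\Lambda_iv^0+(1-\Lambda_i)\check v$. Since $x^0+\phi^0$ and $y^0+\phi^0$ are positive, the vectors $\tilde b=\tilde x+\phi^i$ and $\tilde a=\tilde y+\phi^i$ are bounded above and away from zero, uniformly in $i$. Monotonicity for $v^i-\tilde v$ gives

$$\tilde a^Tb^i+\tilde b^Ta^i\le(a^i)^Tb^i+\tilde a^T\tilde b.$$

The right side is bounded by (3), so the $v^i$ are bounded. On a compact subset of $L$, the map is smooth and its derivative is uniformly invertible. The Armijo steps are therefore bounded away from zero, and $\phi^i\to0$. □

## 4. Global Convergence

We first show that the tests in Step 3 certify the rates.

**Theorem 2.** *Under Assumption 1, a run of Algorithm 1 that is never discarded converges to a zero $z^\infty$ of $F$, that is, to a solution of (1). Moreover,*

$$\|F(z^k)\|\le2\,\xi_0^{\,2^{k-H_k-1}},\qquad\|z^k-z^\infty\|\le2\Sigma\cdot2^{-2^{H_k-1}}.$$

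**Proof of Theorem 2.** The first bound follows from Step 3 and (10), and it tends to zero by (12). Since $2^{-N/2}\le2/N$ for $N\ge1$,

$$\sum_{i\ge k}\|z^{i+1}-z^i\|\le2^{-2^{H_k-1}}\sum_{i\ge k}2^{-2^{H_i-1}}\le2\Sigma\cdot2^{-2^{H_k-1}}.$$

Thus the run converges, and its limit is a zero of $F$. □

The next lemma shows that late restarts begin close to the path.

**Lemma 6.** *If $v\in L$ and $\|\varphi_w(\xi,v)\|\le\xi^4$, then $\delta(z)=O(\xi)$.*

**Proof.** Let $\phi=\varphi_w(\xi,v)$. Starting at $v(\xi)$, follow the curve in $L$ on which $\varphi_w(\xi,\cdot)=s\phi$, for increasing $s\ge0$. Its velocity satisfies $a\dot x+b\dot y=-r\phi$. While $\delta$ is small, Lemmas 3 and 5 bound the velocity by $O(\xi^2)$, so $\delta=O(\xi)$ for $s\le1$. The curve therefore continues to $s=1$. By injectivity, it ends at $v$. □

## 5. Local Convergence

The analysis rests on one estimate for a single Newton equation.

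**Lemma 7.** *Let $\xi$ and $\delta=\delta(z)$ be sufficiently small. Let $\xi^2\le\xi^+\le\xi$ and $\lambda=1-\xi^+/\xi$. Then*

$$\delta(z^+)=O\big(\delta^2+\lambda\delta+\lambda\xi^2/\xi^+\big).$$

**Proof.** In this proof, $x,y,x',y'$ denote the path and its derivative at $\xi$. The point $z$ enters only through $a$ and $b$. The tangent prediction $\hat v=v(\xi)-\lambda\xi v'(\xi)$ lies in $L$ and satisfies

$$y\hat x+x\hat y=2w+4\xi\xi^+e.\tag{13}$$

Subtracting this from (4), we find that $\Delta=v^+-\hat v$ satisfies $a\Delta x+b\Delta y=\rho$, where

$$\rho=-\omega(\alpha+\beta)+\lambda\xi(\alpha yx'+\beta xy').$$

Lemmas 2, 4 and 5 give $\rho_i=O(\delta^2\xi^2+\lambda\delta\xi^2)$ on $\mathcal P\cup\mathcal B$. On $\mathcal D$, Lemma 4 yields a cancellation:

$$\rho_i=-2\xi\xi^+(\alpha_i+\beta_i)+O(\lambda\delta\xi^3)=O(\delta^2\xi\xi^++\lambda\delta\xi^3).$$

Since $\xi^2\le\xi^+$, Lemma 3 gives

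$$\|\Delta x_{\mathcal B}\|+\|\Pi\Delta\|/\xi^+=O(\delta^2+\lambda\delta).$$

It remains to estimate

$$\hat v-v(\xi^+)=\int_{\xi^+}^{\xi}\big(v'(s)-v'(\xi)\big)\,ds.$$

By Lemma 4, its $\Pi$-part is $O(\lambda\xi^2)$ and its $x_{\mathcal B}$-part is $O(\lambda\xi)$. Both contribute $O(\lambda\xi^2/\xi^+)$ to $\delta(z^+)$. □

Write $\delta_k=\delta(z^k)$.

**Theorem 3.** *Suppose that Assumption 1, (11) and (12) hold, and use the schedule (9). If*

$$M=\min\{\log(1/\delta_0),\ \tfrac\theta2\log(1/\xi_0)\}$$

*is sufficiently large, then for all $k$,*

$$\|F(z^k)\|\le2\xi_k,\qquad\operatorname{dist}(v^k,S)=O(\xi_k),\qquad\|z^k-z^*\|=O\big(\exp(-M2^{H_k-1})\big).$$

*In particular, the schedule is stable, and the iterates converge to the analytic center.*

**Proof of Theorem 3.** By Lemma 7, there is a constant $K\ge1$ such that, while $\delta_k$ is small, a hold gives $\delta_{k+1}\le K\delta_k^2$ and a cut gives $\delta_{k+1}\le K\max\{\delta_k,\xi_k^{\epsilon_k}\}$. By (10) and (12),

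$$2^{-H_k}\epsilon_k\log(1/\xi_k)\ge M.\tag{14}$$

Put $W_k=2^{-H_k}\log(1/\delta_k)$, allowing the value $+\infty$. For either kind of step,

$$W_{k+1}\ge\min\{W_k,M\}-2^{-H_k}\log K.$$

Take $M\ge2\Sigma\log K$, and so large that Lemmas 5 and 7 apply whenever $\delta,\xi\le\exp(-M/2)$. Induction gives

$$W_k\ge M-\log K\sum_{i<k}2^{-H_i}\ge M/2,$$

so these lemmas apply at every step. Thus $\delta_k\le\exp(-M2^{H_k-1})$. By (14), the same bound holds for $\xi_k$. Lemma 5 completes the proof. □

**Corollary 1.** *Under Assumption 1, Algorithm 1 discards only finitely many runs. For every $q\in[1,2]$ there is a counting sequence, independent of the problem, for which the residual has R-order at least $4/q$ and the iterates have R-order at least $q$. This holds both in Theorem 3 and for the last run of Algorithm 1.*

**Proof.** By Lemma 6, the value of $M$ at the start of run $j$ tends to infinity with $j$. For large $j$, Theorem 3 shows that both tests in Step 3 always hold. Theorem 2 then applies to the last run. For the orders, choose $H_k$ within a bounded distance of

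$$(1+\epsilon)\log_2(k+1)\quad(q=1),\qquad\tfrac k2\log_2q\quad(1<q<2),\qquad\tfrac k2-\log_2(k+1)\quad(q=2),$$

where $\epsilon>0$ is fixed. Each choice satisfies (11) and (12). □

We now return to the rule of [5], with a general exponent:

$$\xi_{2j+1}=\xi_{2j+2}=\gamma\xi_{2j}^{\,p},\qquad0<\gamma\le1.\tag{15}$$

**Theorem 4.** *Under Assumption 1, rule (15) is stable for $1<p<2$. For sufficiently small $\xi_0$ and $\delta_0$, we have $\|F(z^{2j+2})\|\le2\gamma\|F(z^{2j})\|^p$, and $z^k\to z^*$ with R-order at least $p$.*

**Proof of Theorem 4.** Constants here may depend on $\gamma$ and $p$. For small $\xi$ we have $\xi^2\le\gamma\xi^p\le\xi$. Put $\mu_j=\max\{\delta_{2j},\xi_{2j}^{2-p}\}$. Lemma 7 gives $\delta_{2j+1}=O(\mu_j)$ and then $\delta_{2j+2}=O(\mu_j^2)$. Also $\xi_{2j+2}^{2-p}\le\mu_j^p$. Hence $\mu_{j+1}=O(\mu_j^p)$, and the argument repeats if $\mu_0$ is small. The claims follow from Lemma 5 and $\xi\le\|F(z)\|$. □

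## 6. Examples and Lower Bounds

Both examples below are optimality systems of linear programs. They have $n=3$, $m=1$ and $w=0$, and they satisfy Assumption 1.

### 6.1. The Threshold for a Common Target

**Example 1.** Let $x^*=(\frac1{10},1,1)^T$, $\eta=(1,2,-3)^T$ and $f=x^*\eta$. The linear equations are $x=x^*+uf$ and $f^Ty=0$. Since $e^T\eta=0$, the path is $x(\xi)=x^*$, $y(\xi)=2\xi^2/x^*$.

**Theorem 5.** *Let $p\ge2$ and $0<\gamma\le1$. Apply rule (15) to Example 1, starting on the path, so that $\|F(z^0)\|=\xi_0$. For all sufficiently small $\xi_0$, we have $\|F(z^2)\|>1/2$. Hence the rule is not stable.*

**Proof of Theorem 5.** From a point on the path, the Newton step is the tangent prediction in (13). Thus $x^1=x^*$ and $y^1=(4\xi_0\xi_1-2\xi_0^2)/x^*$.

Let $\xi_0\to0$ and put $G=\lim\xi_1/\xi_0^2\in[0,1]$. At $z^1$,

$$b_i\to x_i^*,\qquad\frac{a_i}{\xi_0^4}=\frac{(y_i^1)^2+4\xi_1^2}{\xi_0^4(r_i+x_i^*)}\to\frac{2\big((x_i^*)^{-2}+G^2\big)}{x_i^*}.$$

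Let $u$ denote the last component of $z^2$. By (4), it solves

$$\sum_i\frac{f_i}{b_i}\big(4\xi_1^2-a_ix_i^*(1+\eta_iu)\big)=0.$$

Dividing by $\xi_0^4$ and using $e^T\eta=0$, we obtain

$$u\to-\frac{\sum_i\eta_i(x_i^*)^{-2}}{\sum_i\eta_i^2\big((x_i^*)^{-2}+G^2\big)}=-\frac{99}{113+14G^2}\le-\frac{99}{127}.$$

So the coordinate $x_2=1+2u$ of $z^2$ is less than $-1/2$ for small $\xi_0$. The corresponding component of $\varphi_w$ is at least $-x_2$. □

**Remark 2.** The algorithm of [5] rejects this full step, but its line search does not restore a fast rate in that iteration. The two directions satisfy $\|d_1\|=O(\xi_0)$ and $\|d_2\|\ge1$. Condition (15) of [5] therefore forces a step length $s$ with $s(s-O(\xi_0))=O(\xi_0)$, that is, $s=O(\sqrt{\xi_0})$. The new residual is at least $(1-s)\xi_0$. This does not contradict Theorem 6 of [5], whose nonsingularity hypothesis fails here.

### 6.2. The Product Law

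**Example 2.** The linear equations are $e^Tx=3$ and $y=ue$. The path is $x(\xi)=e$, $u(\xi)=2\xi^2$. We start at

$$x^0=(1+t_0,\ 1+t_0,\ 1-2t_0)^T,\qquad u^0=2\xi_0^2,\tag{16}$$

so that $\delta_0=\sqrt6\,t_0$.

**Theorem 6.** *There is an $\varepsilon>0$ with the following property. Fix $c\in(0,1]$ and $t_0\in(0,\varepsilon)$, and let $\xi_0$ be sufficiently small. Consider any run on Example 2 from (16) whose targets are positive and nonincreasing and satisfy*

$$\xi_k\le\xi_0^{\,c2^{k/2}}\qquad(k\ge0).\tag{17}$$

*The targets may depend on the iterates in any way. Put $\ell=\log(1/\xi_0)$ and $U_0=\log(2/t_0)$. If all iterates stay within $\varepsilon$ of $z^*$, then*

$$\log\frac1{\|F(z^k)\|}\cdot\log\frac1{\|z^k-z^*\|}\le3\ell U_0\,2^k\qquad(k\ge0),\tag{18}$$

$$\sum_{k\ge0}2^{-k}\log\frac1{\|F(z^k)\|}\le15\,\ell U_0.\tag{19}$$

**Proof of Theorem 6.** By symmetry, every iterate has $x=(1+t,1+t,1-2t)^T$ for some $t$.

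**I. One step.** Put

$$\sigma=2\xi^2+u^2/2,\qquad\Theta=2\xi\xi^+/\sigma\in(0,1],\qquad\nu=-u^+/\sigma.$$

Both $|t|$ and $\sigma$ are small when $\varepsilon$ is small. With $r(s)=\sqrt{s^2+2\sigma}$, Equation (4) reads $x_i^+=\Gamma(x_i)$, where

$$\Gamma(s)=\tfrac12\big(r(s)+s\big)\big(2\Theta+\nu(r(s)-u)\big).$$

On $[1/2,3/2]$, the function $\Gamma(s)-2\Theta s-\nu s^2$ and its derivative are $O((1+|\nu|)\sqrt\sigma)$. The constraint $2\Gamma(1+t)+\Gamma(1-2t)=3$ therefore gives

$$\nu=\frac{1-2\Theta}{1+2t^2}+O(\sqrt\sigma).\tag{20}$$

Since $3t^+=\Gamma(1+t)-\Gamma(1-2t)$, for $t>0$ we obtain

$$\frac{t^+}{t}=\psi-2\Theta(\psi-1)+O(\sqrt\sigma),\qquad\psi=\frac{2-t}{1+2t^2}.\tag{21}$$

Here $\psi$ is close to $2$, and $2-\psi\ge t$. We distinguish two cases.

*Case 1 (a fast step): $\Theta\le1/4$.* By (20), $\nu\ge1/3$, and so

$$\sigma^+\ge(u^+)^2/2\ge\sigma^2/18.$$

If $t>0$, then (21) gives $t^+\ge4t/3$.

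*Case 2 (a slow step): $\Theta>1/4$.* Then $\sigma<8\xi\xi^+\le8\xi^2$. Together with $\sigma\ge2\xi^2$, this gives

$$\sigma^+\ge2(\xi^+)^2\ge\sigma/16.$$

For $t>0$, (21) gives $t^+/t\ge t-O(\xi)$. Hence there is an absolute constant $K$ such that $t\ge K\xi$ implies $t^+\ge t^2/2$.

**II. The residual.** Let $N_k$ be the number of slow steps among the first $k$, and put $T_k=3+\log(1/\sigma_k)$. A fast step gives $T_{k+1}\le2T_k$, and a slow step gives $T_{k+1}\le T_k+3$. If step $k$ is slow, then $\sigma_k<8\xi_k^2$ and (17) imply, for large $\ell$,

$$T_k\ge c\ell\,2^{k/2}.\tag{22}$$

For large $\ell$, the product of the factors $1+3/T_k$ over all slow steps is therefore at most $2$. Since $T_0\le2\ell+3$, we obtain

$$T_k\le5\ell\,2^{k-N_k}\qquad(k\ge0).\tag{23}$$

Next, $\phi_i=2\sigma/(r_i+x_i)-u$, so $|u|\le\|F(z)\|+2\sigma$. With $\xi\le\|F(z)\|$ and $\sigma$ small, this yields $\sqrt\sigma\le3\|F(z)\|$. Consequently,

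$$\log(1/\|F(z^k)\|)\le T_k/2\le3\ell\,2^{k-N_k}.\tag{24}$$

**III. The offset.** We prove by induction that $t_k>0$ and that $U_k=\log(2/t_k)$ satisfies

$$2^{-N_k}U_k\le U_0-\log(4/3)\sum_{i<k,\ i\text{ fast}}2^{-N_i}.\tag{25}$$

A fast step gives $U_{k+1}\le U_k-\log(4/3)$, which preserves (25).

If step $k$ is slow, then (22) and (23) give $2^{N_k}\le(5/c)2^{k/2}$. The induction hypothesis then gives $U_k\le(5/c)U_02^{k/2}$. On the other hand, $\log(1/\xi_k)\ge c\ell2^{k/2}$. So $t_k\ge K\xi_k$ once $\ell$ exceeds a bound depending only on $c$ and $t_0$. Case 2 now gives $t_{k+1}>0$ and $U_{k+1}\le2U_k$. Since $N_{k+1}=N_k+1$, this preserves (25).

**IV. Conclusion.** By (25),

$$\log(1/\|z^k-z^*\|)\le U_k\le2^{N_k}U_0.$$

Multiplying by (24) proves (18).

Since $U_k>0$, (25) also bounds the sum of $2^{-N_i}$ over all fast steps by $4U_0$. The sum over all slow steps is at most $2\le U_0$. Summing (24) with weights $2^{-k}$ proves (19). □

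**Corollary 2.** *The following statements hold.*

1. *Let $\xi_k=\xi_0^{\pi_k}$ with fixed $1=\pi_0\le\pi_1\le\cdots$. If this schedule is stable and locally convergent to $z^*$ on Example 2, there are runs with arbitrarily small $\xi_0$ and $\delta_0$ for which the R-orders $q_F$ of the residual and $q_z$ of the iterates satisfy $q_Fq_z\le4$ and $q_z\le2$.*
2. *Let $(H_k)$ be a counting sequence satisfying (12). Consider the estimate*
$$\|F(z^k)\|\le\xi_0^{\,c2^{k-H_k}}\qquad(k\ge0),\tag{26}$$
*required for all sufficiently small $\xi_0$ and $\delta_0$, with $c>0$ independent of the start. Every problem satisfying Assumption 1 admits a stable nonincreasing rule with property (26) if and only if $\sum_k2^{-H_k}<\infty$. On Example 2, every such rule has runs with $\log(1/\|z^k-z^*\|)=O(2^{H_k})$, with a constant depending on the run.*

**Proof.** For part 1, note that $\xi_k\le\|F(z^k)\|=O(\|z^k-z^*\|)$, so $q_z\le q_F$. If $\inf_k\pi_k2^{-k/2}=0$, then $q_F\le2$. Otherwise (17) holds, and (18) gives $q_Fq_z\le4$. Either case proves the claim.

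For part 2, Theorem 3 and (10) give (26) with $c=1/4$ when the series converges. Conversely, (26) and (12) imply (17) with a positive constant independent of the start. On Example 2, (19) then gives convergence of the series, and (18) gives the last assertion. □

Thus the rate for the iterates in Theorem 3 is also sharp. Taking $H_k=(1+\epsilon)\log_2(k+1)+O(1)$, and then $H_k=\log_2(k+1)+O(1)$, gives the distinction between $2^k/k^{1+\epsilon}$ and $2^k/k$ stated in Section 1.

## 7. Conclusions

For strictly feasible monotone WLCPs, the order four of the two-step smoothing Newton method survives without nonsingularity or strict complementarity, as the product of the orders of the residual and of the iterates. The frequency of holds decides how it is divided. A common target $\gamma\xi^p$ is stable on the whole class only for $p<2$. Separate targets restore R-order four for the residual with only $O(\log k)$ holds among the first $k$ equations.

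The lower bounds concern Equation (2) with nonincreasing targets, and runs that remain near the analytic center. They do not exclude convergence to another solution after an excursion, and they do not apply to methods that alter the Newton equation. Nonlinear problems and unbounded solution sets are not covered.
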